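\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Welfare Weights and Priority Lotteries in the Housing Problem:\\ An Exact Equivalence for Exponential Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Galichon showed that the efficient allocations of a housing market are the minimizers of positively weighted sums of costs. We ask what a given vector of weights does to the agents. Suppose that the weights are fixed in advance, and that costs are independent and exponential, with rates that depend only on the type of house. Supplies are arbitrary. We prove that, conditionally on all first choices, the weighted optimum has exactly the same law as a serial dictatorship in which each agent's priority score is her weight times an independent exponential variable. The two markets can moreover be coupled so that every agent has a weakly lower cost and a weakly better rank at the optimum. In particular, the law of the number of agents who get their first choice does not depend on the weights. Conversely, among i.i.d.\ costs with a bounded density, only shifted exponentials allow every weighted optimum to be imitated by a priority lottery that does not depend on supplies.
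\end{abstract}

\noindent{\footnotesize \textbf{JEL codes}: C78, D47, D61.\\
\textbf{Keywords}: housing problem, Afriat's inequalities, random assignment, serial dictatorship.}

\section{Introduction}

There are two standard ways to select an efficient allocation in the housing problem of Shapley and Scarf (1974). They use different information, and they are usually studied with different tools.

\begin{itemize}
\item A \emph{planner} attaches a weight $\lambda_i>0$ to each agent $i$ and minimizes $\sum_i\lambda_ic_{i\sigma(i)}$ over allocations $\sigma$, where $c_{ij}$ is the cost of house $j$ to agent $i$. This rule depends on the intensity of preferences.

\item A \emph{priority lottery} puts the agents in a random order, and each in turn takes her favorite among the remaining houses. This rule, a random serial dictatorship, depends only on rankings.
\end{itemize}

Ekeland and Galichon (2013, Theorem 4) proved that the first rule reaches every efficient allocation as the weights vary. They also identified the weights with the multipliers in the inequalities of Afriat (1967). Their theorem starts from an allocation and produces weights. We go in the other direction: we fix the weights, draw the costs at random, and ask what the weights buy. Weights that are far enough apart amount to a priority order. Do ordinary weights amount to a \emph{lottery} over priority orders?

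At first sight they do not. Take $n$ agents, $n$ houses, equal weights and independent standard exponential costs. The planner's expected total cost is $\sum_{k\le n}1/k^2$, by Parisi's formula, whereas that of any priority lottery is $\sum_{k\le n}1/k$.

Nevertheless the answer is yes, in an exact sense. Assume that costs are independent and exponential, with rates depending only on the type of house. Let the weights and supplies be arbitrary. Give agent $i$ the score $\lambda_iE_i$, where the $E_i$ are independent standard exponentials, and let higher scores choose first. We prove the following, for every market size.

\begin{enumerate}
\item \emph{Given the first choices of all agents, the planner's allocation and the lottery's allocation have the same law.} An observer who records only first choices and assignments cannot tell the two rules apart, however many markets she sees.

\item \emph{The planner stochastically dominates the lottery for all agents at once.} The two markets can be coupled so that each agent has the same first choice and the same house in both, and has a weakly lower cost and a weakly better rank under the planner.
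\end{enumerate}

One consequence is a conservation law: the weights affect who gets her first choice, but not the law of how many agents do. Both statements come from an explicit description of the joint law of the optimum and of its whole envy relation, which is the strict direct revealed preference relation in the duality of Ekeland and Galichon. We also prove a converse. Among i.i.d.\ costs with a bounded density, shifted exponentials are the only ones for which every weighted planner can be imitated by some priority lottery, the same for all supplies.

\bigskip

Exact equivalences between allocation rules begin with Knuth (1996) and Abdulkadiro\u{g}lu and S\"onmez (1998), who showed that uniform serial dictatorship has the same law as the core from random endowments. Bade (2020) extended this to a large class of ordinal strategy-proof rules. The planner lies outside that class. Che and Tercieux (2018) compare all efficient rules, but only through payoffs in a large-market limit.

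The planner's problem with unit supplies is the random assignment problem. For equal weights and rates, Aldous (2001) showed that asymptotically half of the agents get their first choice. Parisi's formula was proved by Linusson and W\"astlund (2004) and by Nair, Prabhakar and Sharma (2005). Our weighted costs have the rank-one rates of Buck, Chan and Robbins (2002), whose formula for the expected minimum was proved by W\"astlund (2005). Our lottery, read backwards, is the urn scheme that appears in that work. Linusson and W\"astlund allow prescribed zero entries, and formulas of this kind give the probability that one specified entry is used. We claim no novelty for such one-entry probabilities. Our results concern the joint law of the entire allocation and its envy relation.

More recently, W\"astlund (2026) characterized the distribution of the minimum total cost, and Mordant (2026) proved a central limit theorem for it with uniform costs. Mordant parametrizes the optimum by a shortest-path tree of dual variables, applies the matrix-tree theorem, and triangularizes the determinant to compare the dual variables asymptotically with a simpler law. We borrow that parametrization in Lemma \ref{lem:density}. The resulting Jacobian formula is also related to Scurfield's (1996) interpretation of volumes under ROC surfaces as sorting probabilities. The demand of one agent with exponential costs is the exponomial model of Alptekino\u{g}lu and Semple (2016), and we describe priority rules by cutoffs as in Azevedo and Leshno (2016). The step we add is a change of variables from prices to cutoffs, which turns the Jacobian exactly into the likelihood of a serial dictatorship.

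\bigskip

Section 2 sets up the two rules and derives the law of the optimum. Section 3 deduces the equivalence and the dominance, and then proves the converse.

\section{Welfare weights and priority lotteries}

\subsection{The weighted optimum}

There are $n$ agents and $m$ types of houses. Type $j$ has an integer supply $s_j\ge1$, and $\sum_js_j\ge n$. An \emph{allocation} is a map $\rho$ from agents to types with $|\rho^{-1}(j)|\le s_j$ for all $j$. Type $j$ is \emph{exhausted} if equality holds. The Shapley--Scarf market is the case $m=n$, $s_j=1$. The weights $\lambda_i>0$ are deterministic. Except in Section \ref{sec:converse}, we assume the following.

\bigskip

\noindent\textbf{Assumption E.} \emph{The costs $c_{ij}$ are independent, and $c_{ij}$ is exponential with rate $q_j>0$.}

\bigskip

Thus rankings follow the logit model, with $q_j$ measuring the popularity of type $j$. Ties have probability zero and will be ignored. The \emph{first choice} of $i$ is $f(i)=\arg\min_jc_{ij}$. We write $\sigma$ for the allocation minimizing $\sum_i\lambda_ic_{i\sigma(i)}$, and we put
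\[
K_{ij}=\lambda_ic_{ij},\qquad r_i=1/\lambda_i ,
\]
so that $K_{ij}$ has rate $r_iq_j$.

A price vector $p\in\R_+^m$ \emph{supports} $\rho$ if it vanishes on the types that are not exhausted and
\begin{equation}\label{eq:support}
K_{i\rho(i)}+p_{\rho(i)}\le K_{ik}+p_k\qquad\text{for all }i,k.
\end{equation}
By linear programming duality, $\rho$ is optimal if and only if some price vector supports it (Shapley and Shubik 1971). With $R_{il}=c_{i\rho(l)}-c_{i\rho(i)}$ and $v_l=-p_{\rho(l)}$, condition (\ref{eq:support}) gives Afriat's inequalities $v_l-v_i\le\lambda_iR_{il}$.

The set of supporting prices is closed, and stable under coordinatewise maxima. When $\sum_js_j>n$ it is also bounded, because some type has price zero. In that case we denote by $\pi$ the \emph{highest} price vector supporting $\sigma$.

\subsection{The priority lottery}

Independently of the costs, draw independent scores $a_i$, where $a_i$ is exponential with mean $\lambda_i$. Agents choose in decreasing order of scores, and each takes her favorite type among those still in stock. Call the resulting allocation $\tau$.

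The \emph{cutoff} $\alpha_j$ is the score of the agent who takes the last unit of type $j$. It is zero if $j$ is never exhausted. The types available to agent $i$ are then exactly those with $\alpha_k\le a_i$.

For any vector $\alpha\in\R^m_+$ and any $t\ge\min_k\alpha_k$, define
\begin{equation}\label{eq:delta}
Q(t)=\sum_{k:\,\alpha_k\le t}q_k,\qquad
\delta_k(t)=\int_t^{t\vee\alpha_k}\frac{du}{Q(u)} .
\end{equation}
Here $\vee$ and $\wedge$ denote maximum and minimum. Between a vector and a number, they act coordinatewise. One may think of $\delta_k(t)$ as a surcharge at which an agent with score $t$ could have bought access to type $k$. It vanishes exactly when $k$ is available to her. With $\alpha$ equal to the cutoffs of the lottery, set
\begin{equation}\label{eq:chat}
\hat c_i=\min_k\Big(c_{ik}+\frac{\delta_k(a_i)}{\lambda_i}\Big)\ \le\ c_{i\tau(i)} .
\end{equation}

\subsection{A correspondence between prices and cutoffs}

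We first compare the two rules from the point of view of one agent. Given $p\in\R_+^m$ with $\min_kp_k=0$, let
\begin{equation}\label{eq:psi}
\Psi(w)=\sum_kq_k(w-p_k)_+,\qquad \alpha_k=\Psi(p_k).
\end{equation}
The function $\Psi$ is an increasing bijection of $\R_+$, and its right derivative at $w$ is $Q(\Psi(w))$. Hence $p\mapsto\alpha$ is a bijection of the set of nonnegative vectors with minimum zero. It preserves the order of the coordinates, and
\begin{equation}\label{eq:inverse}
p_k=\int_0^{\alpha_k}\frac{du}{Q(u)},\qquad (p_k-w)_+=\delta_k(\Psi(w)).
\end{equation}

Fix an agent and drop her index, so that $K=(K_1,\dots,K_m)$ has independent coordinates with rates $rq_k$. Fix also a type $j$ and a bounded continuous function $h$ on $\R^m$. We write $\E[X;A]$ for $\E[X1_A]$. Define
\begin{align*}
G(p)&=\E\Big[h(K\wedge K_j)\,;\ K_j+p_j=\min_k(K_k+p_k)\Big],\\
\kappa(t,\alpha)&=re^{-rt}\,\E\Big[h\big(K\wedge\min_k(K_k+\delta_k(t))\big)\,;\ K_j=\min_{k:\,\alpha_k\le t}K_k\Big]\qquad(t\ge\alpha_j).
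\end{align*}

\begin{lemma}\label{lem:one}
If $p$ and $\alpha$ are related by (\ref{eq:psi}), then $G(p)=\int_{\alpha_j}^\infty\kappa(t,\alpha)\,dt$.
\end{lemma}

For $h=1$, the lemma says that the agent is as likely to choose $j$ at prices $p$ as she is with a random score and cutoffs $\alpha$. The correspondence (\ref{eq:psi}) does not involve $r$, so the same cutoffs serve for all agents.

\begin{proof}
For $w\ge p_j$, let $x(w)=\min_k\big(K_k+(p_k-w)_+\big)$ and
\[
\Phi(w)=e^{-r\Psi(w)}\,\E\big[h(K\wedge K_j)\,;\ K_j=x(w)\big].
\]
By dominated convergence $\Phi$ is continuous, and it tends to $0$ at infinity.

We have $\Phi(p_j)=G(p)$. Indeed, the events in these two expressions differ only for the types with $p_k<p_j$. For such a type, $\Phi(p_j)$ requires $K_k\ge K_j$, while $G(p)$ requires $K_k\ge K_j+p_j-p_k$. In both cases $K_k\wedge K_j=K_j$. By lack of memory, passing to the stronger requirements multiplies the expectation by $\prod_ke^{-rq_k(p_j-p_k)_+}=e^{-r\Psi(p_j)}$.

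Now let $w>p_j$ range over an open interval containing none of the prices. On this interval $B=\{k:p_k<w\}$ is constant, and $\Psi'(w)=q_B:=\sum_{k\in B}q_k$. Put
\[
Y=\min_{k\in B}K_k,\qquad M=\min_{k\notin B}(K_k+p_k),
\]
with $M=\infty$ if $B$ contains all types. Then $M>w$ and $x(w)=Y\wedge(M-w)$. The variable $Y$ has rate $rq_B$. It is independent of the event $\{K_j=Y\}$, which has probability $q_j/q_B$, and the pair is independent of $(K_k)_{k\notin B}$.

Let $\tilde h(y)$ be the value of $h$ at the vector with coordinates $y$ on $B$ and $K_k\wedge y$ off $B$. For $y\le Y$ it equals $h(K\wedge y)$. Therefore
\[
\Phi(w)=e^{-r\Psi(w)}\,\frac{q_j}{q_B}\,\E\int_0^{M-w}rq_Be^{-rq_By}\,\tilde h(y)\,dy .
\]
Differentiating, with the boundary term read as zero when $M=\infty$, we get
\begin{align*}
-\Phi'(w)&=rq_Be^{-r\Psi(w)}\,\frac{q_j}{q_B}\,\E\Big[\int_0^{M-w}rq_Be^{-rq_By}\tilde h(y)\,dy+e^{-rq_B(M-w)}\tilde h(M-w)\Big]\\
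&=rq_Be^{-r\Psi(w)}\,\frac{q_j}{q_B}\,\E\,\tilde h\big(Y\wedge(M-w)\big)\\
&=\Psi'(w)\,re^{-r\Psi(w)}\,\E\big[h(K\wedge x(w))\,;\ K_j=Y\big].
\end{align*}
By (\ref{eq:inverse}), the last expression is $\Psi'(w)\,\kappa(\Psi(w),\alpha)$. Integrate from $p_j$ to infinity.
\end{proof}

The following table summarizes the correspondence.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Planner & Lottery\\ \hline
role of $\lambda_i$ & welfare weight & mean score\\
rationing of type $j$ & price $p_j$ & cutoff $\alpha_j=\Psi(p_j)$\\
type not exhausted & zero price & zero cutoff\\
agent $i$ minimizes & $\lambda_ic_{ik}+p_k$ & $c_{ik}$ subject to $\alpha_k\le a_i$\\
row $i$ is truncated at & $c_{i\sigma(i)}$ & $\hat c_i$\\ \hline
\end{tabular}
\end{center}

\subsection{The law of the optimum}

Lemma \ref{lem:one} treats prices and cutoffs as given. In a finite market they are random and depend on every agent's costs. The correspondence remains exact nonetheless.

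\begin{theorem}\label{thm:law}
Under Assumption E, for all weights and supplies,
\begin{equation}\label{eq:law}
\Big(\sigma,\ \big(c_{ij}\wedge c_{i\sigma(i)}\big)_{i,j}\Big)
\quad\text{has the same law as}\quad
\Big(\tau,\ \big(c_{ij}\wedge \hat c_i\big)_{i,j}\Big).
\end{equation}
If $\sum_js_j>n$, this remains true when $\pi$ is adjoined on the left and $\hat\pi$ on the right, where $\hat\pi_j=\int_0^{\alpha_j}du/Q(u)$.
\end{theorem}

The truncated matrix on the left records each agent's own cost, the types she envies, and her costs for those types. In particular, together with $\sigma$ it determines the negative part of the matrix $R$. The right side can be sampled without solving any assignment problem.

\bigskip

The proof needs a formula for the density of the highest prices. Suppose that $\sum_js_j>n$. Fix an allocation $\rho$, and let $J$ be its set of exhausted types. Vectors indexed by $J$ are extended by zero to the other types. Fix nonnegative bounded continuous functions $g,h_1,\dots,h_n$ on $\R^m$, and write $K_i$ for the $i$th row of the matrix $K$. Let $G_i$ and $\kappa_i$ be the functions of Lemma \ref{lem:one} for agent $i$, type $\rho(i)$ and test function $h_i$. Put
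\[
\Gamma_j=\prod_{i:\,\rho(i)=j}G_i\quad(j\in J),\qquad \Gamma_0=\prod_{i:\,\rho(i)\notin J}G_i .
\]

\begin{lemma}\label{lem:density}
The functions $\Gamma_j$, $j\in J$, are Lipschitz, and
\begin{equation}\label{eq:density}
\E\Big[g(\pi)\prod_ih_i(K_i\wedge K_{i\rho(i)})\,;\ \sigma=\rho\Big]
=\int_{(0,\infty)^J}g(p)\,\Gamma_0(p)\,\det\Big(-\frac{\partial\Gamma_j}{\partial p_k}\Big)_{j,k\in J}dp .
\end{equation}
If $J$ is empty, the right side is read as $g(0)\Gamma_0(0)$.
\end{lemma}

\begin{proof}
If $J$ is empty, the only possible supporting price is zero, and the formula follows from the independence of the rows. Otherwise, merge the types outside $J$ into one node $0$, with $p_0=0$. For distinct $j,k\in J$, let
\[
D_{jk}=\min_{i:\,\rho(i)=j}(K_{ik}-K_{ij}),\qquad
D_{j0}=\min_{i:\,\rho(i)=j}\ \min_{l\notin J}\,(K_{il}-K_{ij}).
\]
The holders of type $j$ satisfy (\ref{eq:support}) if and only if $p_j-p_k\le D_{jk}$ for every node $k\ne j$.

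Weight the law of row $i$ by $h_i(K_i\wedge K_{i\rho(i)})$, and work with the product of these finite measures. The vectors $D_j=(D_{jk})_{k\ne j}$ depend on disjoint sets of rows, and none depends on a row with $\rho(i)\notin J$. Each coordinate of $D_j$ is one of finitely many differences $K_{il}-K_{ij}$, and different coordinates involve different columns $l$. So $D_j$ has a density $\psi_j$ under the weighted law of its own rows, and each of its coordinates has a bounded density.

It follows that $S_j(z)=\int_{d\ge z}\psi_j(d)\,dd$ is Lipschitz. Moreover $\Gamma_j(p)=S_j\big((p_j-p_k)_{k\ne j}\big)$, where the argument is an invertible linear function of $p\in\R^J$. Let $\gamma_{jk}(p)$ be the integral of $\psi_j$ over the face on which $d_k=p_j-p_k$ and $d_l\ge p_j-p_l$ for the other nodes $l$. By Fubini's theorem, Rademacher's theorem and the chain rule, for almost every $p$,
\begin{equation}\label{eq:laplacian}
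-\frac{\partial\Gamma_j}{\partial p_j}=\sum_{k\in(J\cup\{0\})\setminus\{j\}}\gamma_{jk},\qquad
-\frac{\partial\Gamma_j}{\partial p_k}=-\gamma_{jk}\quad(k\in J\setminus\{j\}).
\end{equation}

Call a map $T:J\to J\cup\{0\}$ a \emph{tree} if iterating it leads from every $j$ to $0$. Define $p^T$ by $p^T_j-p^T_{T(j)}=D_{jT(j)}$, and let $\Omega_T$ be the event that $p^T$ supports $\rho$. On $\Omega_T$ we have $\sigma=\rho$. We also have $\pi=p^T$, because summing the constraints along $T$ shows that every supporting price is at most $p^T$.

Conversely, suppose that $\sigma=\rho$, and call the arc $j\to k$ tight if $\pi_j-\pi_k=D_{jk}$. From every $j\in J$ some path of tight arcs leads to $0$. If not, we could slightly raise the prices of all the nodes without such a path, and $\pi$ would not be highest. Hence some $\Omega_T$ occurs. For $T\ne T'$, the equality $p^T=p^{T'}$ is a nontrivial linear relation among the $D_{jk}$, so it has measure zero. The events $\Omega_T$ therefore partition $\{\sigma=\rho\}$ up to a null set.

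On $\Omega_T$, replace the variables $(D_{jT(j)})_{j\in J}$ by $p=p^T$. This linear change of variables has determinant one. Integrating out everything else, we see that the left side of (\ref{eq:density}) equals
\[
\int_{(0,\infty)^J}g(p)\,\Gamma_0(p)\sum_T\prod_{j\in J}\gamma_{jT(j)}(p)\,dp .
\]
The directed matrix-tree theorem (Tutte 1948) states that this sum over trees is the determinant of the $J\times J$ matrix whose entries are the right sides of (\ref{eq:laplacian}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Suppose first that $\sum_js_j>n$, and keep the notation above.

\medskip

\emph{The planner.} Up to a null set, $(0,\infty)^J$ is a union of open chambers, one for each strict ordering of the coordinates. The map $p\mapsto\alpha$ of (\ref{eq:psi}) sends each chamber onto itself. On a chamber it is linear and triangular, with positive diagonal entries $\sum_{k:\,p_k<p_j}q_k$. In (\ref{eq:density}) we may therefore replace $\det(-\partial\Gamma/\partial p)\,dp$ by $\det(-\partial\Gamma/\partial\alpha)\,d\alpha$.

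Let $\rho(i)=j\in J$. By Lemma \ref{lem:one}, $G_i=\int_{\alpha_j}^\infty\kappa_i(t,\alpha)\,dt$. By (\ref{eq:delta}), the integrand depends on $\alpha$ only through the numbers $t\vee\alpha_k$. It thus involves neither $\alpha_j$ nor any lower cutoff. It is also continuous in $t$ below the next higher cutoff. Hence, on each chamber,
\[
\frac{\partial G_i}{\partial\alpha_k}=0\quad\text{if }\alpha_k<\alpha_j,\qquad
-\frac{\partial G_i}{\partial\alpha_j}=\kappa_i(\alpha_j,\alpha).
\]
So the matrix $\partial\Gamma/\partial\alpha$ is triangular. Applying the product rule to its diagonal entries, we find that (\ref{eq:density}) equals
\begin{equation}\label{eq:common}
\sum_{(i_j)}\ \int_{(0,\infty)^J}g(p)\,\prod_{j\in J}\kappa_{i_j}(\alpha_j,\alpha)
\prod_{i\notin\{i_j:\,j\in J\}}\Big(\int_{\alpha_{\rho(i)}}^\infty\kappa_i(t,\alpha)\,dt\Big)\,d\alpha .
\end{equation}
The sum is over all choices of one agent $i_j\in\rho^{-1}(j)$ for each $j\in J$, and $p$ is given by (\ref{eq:inverse}).

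\medskip

\emph{The lottery.} Fix such a choice of agents. Put $\alpha_j=a_{i_j}$ for $j\in J$, and $\alpha_k=0$ otherwise. The following two events coincide:
\begin{itemize}
\item[(a)] $\tau=\rho$, and $i_j$ takes the last unit of $j$ for each $j\in J$;
\item[(b)] for each agent $i$, the type $\rho(i)$ belongs to $\{k:\alpha_k\le a_i\}$ and is her favorite in that set.
\end{itemize}
That (a) implies (b) is the defining property of cutoffs. Under (b), $i_j$ has the lowest score in $\rho^{-1}(j)$. So if all agents before $i$ have chosen according to $\rho$, the types in stock at her turn are those with $\alpha_k\le a_i$, and she chooses $\rho(i)$. This gives (a) by induction.

Conditionally on the scores $(a_{i_j})_{j\in J}$, event (b) is an intersection of independent events, one for each agent. Each $\hat c_i$ then depends only on that agent's row and score. Since $a_i$ has density $r_ie^{-r_it}$, the term of (\ref{eq:common}) indexed by $(i_j)$ is the expectation of $g(\hat\pi)\prod_ih_i(K_i\wedge\lambda_i\hat c_i)$ on event (a). Summing over $(i_j)$ gives
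\[
\E\Big[g(\pi)\prod_ih_i(K_i\wedge K_{i\rho(i)})\,;\ \sigma=\rho\Big]
=\E\Big[g(\hat\pi)\prod_ih_i(K_i\wedge\lambda_i\hat c_i)\,;\ \tau=\rho\Big].
\]
Products of this form determine the joint law. This proves the theorem when $\sum_js_j>n$.

\medskip

\emph{Balanced markets.} If $\sum_js_j=n$, add one more type, with supply $1$ and costs $\xi_i/\eta$, where the $\xi_i$ are independent standard exponentials. Apply the result just proved and discard the new column. Almost surely, for all small $\eta$, neither rule uses the new type. Then $\sigma$, $\tau$ and the original cutoffs are those of the balanced market, and $Q$ is replaced by $Q+\eta$. Since $Q(u)\ge q_{\tau(i)}$ for $u\ge a_i$, each $\hat c_i$ converges to its value in the balanced market as $\eta\to0$. Both sides of (\ref{eq:law}) thus converge almost surely, and equality in law passes to the limit.
\end{proof}

\section{Equivalence and dominance}

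\subsection{What the weights buy}

We can now compare the two rules agent by agent. The \emph{rank} of an agent's house is one plus the number of types she strictly prefers to it.

\begin{theorem}\label{thm:coupling}
Fix any weights and supplies. One can construct, on a common probability space, two cost matrices $c$ and $c'$, each satisfying Assumption E, and lottery scores independent of $c'$, with the following property. If $\sigma$ is the weighted optimum for $c$ and $\tau$ is the outcome of the lottery for $c'$, then almost surely, for every agent $i$:
\begin{itemize}
\item[(i)] $\sigma(i)=\tau(i)$;
\item[(ii)] $i$ has the same first choice under $c$ and $c'$;
\item[(iii)] $c_{i\sigma(i)}\le c'_{i\tau(i)}$;
\item[(iv)] the ranked list of types that $i$ prefers to her own under $c$ is an initial segment of the corresponding list under $c'$. In particular, her rank under $c$ is at most her rank under $c'$.
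\end{itemize}
Consequently, conditionally on the profile of first choices, the weighted optimum and the outcome of the lottery have the same law.
\end{theorem}

Two cost matrices are needed. On a single matrix the outcome of the lottery is efficient, so no allocation dominates it. The dominance in the theorem is between joint laws: every increasing function of the agents' costs and ranks is stochastically smaller under the planner.

\begin{proof}
Draw a pair from the common law in (\ref{eq:law}). Then draw $c$, and separately $c'$ and the scores, from their conditional laws given that pair. This gives (i), together with
\[
c_{ij}\wedge c_{i\sigma(i)}=c'_{ij}\wedge\hat c_i\qquad\text{for all }i,j,
\]
where $\hat c_i$ is computed from $c'$. Taking $j=\sigma(i)$ and using (\ref{eq:chat}) gives $c_{i\sigma(i)}=\hat c_i\le c'_{i\tau(i)}$, which is (iii). It follows that the two rows have the same entries below $\hat c_i$, in the same positions. This proves (iv), and it proves (ii) whenever there is such an entry.

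If there is none, then $\sigma(i)$ is the first choice of $i$ under $c$, and $\hat c_i\le\min_kc'_{ik}$. By (\ref{eq:chat}), the latter is possible only if her first choice under $c'$ carries no surcharge. That type is then available to her, so it is $\tau(i)$. Hence (ii) holds in this case too. The last assertion follows from (i) and (ii).
\end{proof}

\begin{corollary}\label{cor:conservation}
Under Assumption E, let $N_{jk}$ be the number of agents whose first choice is $j$ and who receive $k$ at the weighted optimum.
\begin{itemize}
\item[(i)] The joint law of the numbers $N_{jk}$ does not depend on the weights.
\item[(ii)] In the Shapley--Scarf market with equal rates $q_j$, the number of agents who get their first choice is distributed as a sum of independent Bernoulli variables with parameters $1/n,2/n,\dots,n/n$, whatever the weights. The weights only divide the expected total among the agents:
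\[
\PP\big(\sigma(i)=f(i)\big)=\frac1n\Big(1+\sum_{l\ne i}\frac{\lambda_i}{\lambda_i+\lambda_l}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:coupling} it suffices to consider the lottery. The rows of the cost matrix are i.i.d.\ and independent of the scores, so they remain i.i.d.\ when listed in order of priority. The numbers $N_{jk}$ are functions of that list. This proves (i).

In (ii), the agent who chooses when $k$ houses remain finds her first choice among them with probability $k/n$, whatever happened before. At the turn of agent $i$, the number of remaining houses is $1+|\{l:a_l<a_i\}|$. Finally, $\PP(a_l<a_i)=\lambda_i/(\lambda_i+\lambda_l)$.
\end{proof}

Three remarks are in order.

\bigskip

First, with equal weights the priority order is uniform. For every strict preference profile in a Shapley--Scarf market, uniform serial dictatorship has the same law as top trading cycles from a uniformly random endowment (Knuth 1996; Abdulkadiro\u{g}lu and S\"onmez 1998). Under Assumption E, and given first choices, the utilitarian optimum therefore has the same law as this core allocation.

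\bigskip

Second, the priority order has a counterpart in the planner's market. Suppose that supplies are equal to one and $m>n$. By Theorem \ref{thm:law}, the coupling can be chosen so that also $\pi=\hat\pi$. Then $\pi_{\sigma(i)}=\int_0^{a_i}du/Q(u)$. So the ranking of the agents by the prices of their houses, which is the reverse of their ranking by the Afriat numbers $v_i$, has the law of the priority order. It is in particular independent of all first choices.

\bigskip

Third, the equivalence fails if one also conditions on second choices. Take the Shapley--Scarf market with $n=3$ and all weights and rates equal to one. Under the lottery, somebody gets her last choice with probability $1/3$.

For the planner we use Theorem \ref{thm:law}, in which only the last agent in the order can have two costs below $\hat c_i$. The two gaps between scores have rates $2$ and $1$, and $Q$ equals $1$ and $2$ on them. Her surcharges are thus $Z_1$ and $Z_1+Z_2$, with $Z_1,Z_2$ independent of rate $2$. Let $X_1,X_2$ be her costs for the corresponding houses, and $Y$ her cost for her own. We need
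\[
X_1\vee X_2<\min(Y,\ X_1+Z_1,\ X_2+Z_1+Z_2).
\]
Each of the orders $X_1<X_2<Y$ and $X_2<X_1<Y$ has probability $1/6$, and under either one $|X_1-X_2|$ has rate $2$. So the planner gives somebody her last choice with probability $\frac16(\frac12+\frac34)=\frac5{24}$, which is less than $\frac13$. With three houses, first and second choices determine the rankings, so the two rules cannot have the same law given both.

\subsection{A characterization of exponential costs}\label{sec:converse}

For other cost distributions, one might hope to restore the equivalence by designing another lottery. The next result rules this out for i.i.d.\ costs with a bounded density. It allows any law for the priority order, and asks only that the allocations agree in law.

\begin{theorem}\label{thm:converse}
Let the costs $c_{ij}$ be i.i.d.\ with a bounded density $\phi$ on $\R$, and let there be five types of houses. The following are equivalent:
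\begin{itemize}
\item[(i)] the costs are exponential up to an additive constant;
\item[(ii)] for every $n\ge5$ and all positive weights, there is a random order of the agents, independent of the costs, such that for all supplies with $\sum_js_j=n$, serial dictatorship in that order has the same law as the weighted optimum.
\end{itemize}
\end{theorem}

\begin{proof}
Adding a constant to all costs changes neither rule, so (i) implies (ii) by Theorem \ref{thm:coupling}.

Assume (ii). Let $\bar F(x)=\PP(c_{11}>x)$. For $b=(b_2,\dots,b_5)\in\R^4$, put
\[
H(b)=\PP\big(c_{1k}-c_{11}\ge b_k\text{ for }k=2,\dots,5\big)=\int\phi(x)\prod_{k=2}^5\bar F(x+b_k)\,dx .
\]
Since $\phi$ is bounded and translation is continuous in $L^1$, the function $H$ is continuously differentiable. Its four partial derivatives at $0$ all equal $-\int\phi^2\bar F^3<0$. For the same reason, the vector $(c_{1k}-c_{11})_{k\ge2}$ has a continuous density $\int\phi(x)\prod_k\phi(x+b_k)\,dx$. This density is positive at $0$, and hence on an open neighborhood $\mathcal N$ of $0$.

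\medskip

\emph{Step 1: the planner in a large market.} Fix $t>0$. Give agent $1$ the weight $1/t$ and all the others the weight $1$. Take $b\in\mathcal N$ with positive coordinates, and set $p=(0,-b_2,\dots,-b_5)$. Let $d_j$ be the probability that an agent of weight $1$ demands type $j$ at prices $p$. Then $d_1=H(b)>0$. For $k\ne1$, exchangeability shows that $d_k$ is the value of $H$ at a vector strictly below $b$ in every coordinate. As the density is positive near $b$, we get $d_k>d_1$. Choose supplies with $\sum_js_j=n$ and $s_j/n\to d_j$, and take the costs from one infinite array.

By duality, the optimum satisfies (\ref{eq:support}) for a vector $p^{(n)}$ that maximizes, over $z\in\R^5$ with $z_1=0$, the concave function
\[
V_n(z)=\frac1n\sum_i\Big[\min_k(K_{ik}+z_k)-\min_kK_{ik}\Big]-\frac1n\sum_ks_kz_k .
\]
These functions are uniformly Lipschitz. By the law of large numbers they converge almost surely, locally uniformly, to
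\[
V(z)=\E\Big[\min_k(c_{2k}+z_k)-\min_kc_{2k}\Big]-\sum_kd_kz_k .
\]
Let $z\ne p$ with $z_1=0$, and let $j^*$ be the demand of agent $2$ at $p$. Then
\[
\min_k(c_{2k}+z_k)\le\min_k(c_{2k}+p_k)+(z-p)_{j^*}.
\]
The inequality is strict when the five numbers $c_{2k}+p_k$ are close enough to each other and $j^*$ maximizes $(z-p)_k$. This has positive probability because $b\in\mathcal N$. Taking expectations gives $V(z)<V(p)$.

So $p$ is the unique maximizer of $V$, and by concavity $p^{(n)}\to p$ almost surely. Agent $1$ demands type $1$ at prices $p$ with probability $H(tb)$. Therefore $\PP(\sigma(1)=1)\to H(tb)$.

\medskip

\emph{Step 2: the lottery in the same market.} Let $nU_n$ be the position of agent $1$ in the order provided by (ii). Along a subsequence, $U_n$ converges in law to some $U$. The subsequence and the limit may depend on $t$, but not on $b$, since the order does not depend on supplies.

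Until some type is exhausted, agents take their first choices. These are i.i.d.\ uniform and independent of the order. With probability tending to one, type $1$ is thus exhausted first, at turn $(5H(b)+o(1))n$. In that case agent $1$ gets type $1$ exactly when it is her first choice and her turn comes no later than that. Comparing with Step 1,
\[
\tfrac15\,\PP\big(U<5H(b)\big)\ \le\ H(tb)\ \le\ \tfrac15\,\PP\big(U\le5H(b)\big).
\]
Hence, for $b,b'\in\mathcal N$ with positive coordinates,
\begin{equation}\label{eq:homothetic}
H(b)<H(b')\quad\text{implies}\quad H(tb)\le H(tb')\ \text{ for all }t>0 .
\end{equation}

\medskip

\emph{Step 3: lack of memory.} Let $b,b'$ be any positive vectors with $\sum_kb_k>\sum_kb'_k$. The gradient of $H$ at $0$ shows that $H(\eta b)<H(\eta b')$ for small $\eta>0$. Applying (\ref{eq:homothetic}) with $t=1/\eta$ gives $H(b)\le H(b')$. By continuity, $H(b)$ depends only on $\sum_kb_k$ for $b\ge0$. So for $y,z\ge0$,
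\begin{multline*}
\int\big[\bar F(x)\bar F(x+y+z)-\bar F(x+y)\bar F(x+z)\big]^2\phi(x)\,dx\\
=H(0,y+z,0,y+z)-2H(0,y+z,y,z)+H(y,z,y,z)=0 .
\end{multline*}
The bracket is continuous, so it vanishes for every $x$ in the support of the costs. For such an $x$ with $\bar F(x)>0$, the function $y\mapsto\bar F(x+y)/\bar F(x)$ is continuous and multiplicative on $\R_+$, and it tends to zero. It is therefore $e^{-\theta y}$ for some $\theta>0$.

Comparing tails, we see that $\bar F(x)=Ce^{-\theta x}$ at and to the right of every such point, with the same $C$ and $\theta$. Since $\bar F\le1$, the support has a least point $x_0$. Then $\bar F(x_0+y)=e^{-\theta y}$ for all $y\ge0$, which is (i).
\end{proof}

\section{Concluding remarks}

Under Assumption E, the multipliers in Afriat's inequalities have an ordinal meaning. The ratio $\lambda_i/\lambda_l$ gives the odds that $i$ precedes $l$ in a lottery that reproduces the planner's joint law of assignments and first choices. Counting first choices therefore cannot detect the planner's advantage in this model. Among ordinal statistics, that advantage shows only further down the agents' lists.

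\bigskip

It matters that the weights are fixed before the costs are drawn. Weights chosen afterwards can select any efficient allocation, by the theorem of Ekeland and Galichon. It also matters for our proof that all agents share the popularity parameters $q_j$, since this is what allows one vector of cutoffs to replace the prices for everybody.

\bigskip

Theorem \ref{thm:converse} excludes an exact equivalence for other bounded densities, but its proof uses markets with few types and large supplies. When there are many distinct houses of equal popularity, most agents receive a house near the top of their list. One may then expect an approximate form of Corollary \ref{cor:conservation} for nonnegative costs whose density is continuous and positive at zero. We have not proved this.

\end{document}
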